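# PairKnockoff: Optimal Controlled Feature Selection for the Cox Model at Every Signal Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known power guarantee for knockoffs in the Cox model improves as the signal grows. We ask whether strong signals can nevertheless hide weak ones. They can, from every procedure, and we determine by how much. Suppose that $s$ of $p$ Gaussian covariates are relevant and that the linear predictor has standard deviation $\sigma\ge1$, with no upper bound. The effective sample size is then an explicit quantity $N\asymp n^2/(n+\sigma)$, which can be far below the number of events. The smallest coefficients that can be found with a controlled false discovery rate (FDR) are of order
$$\sqrt{\frac{\log p}{N}}+\frac{\sqrt s\,\log p}{N}.$$
A polynomial-time knockoff method attains this order without knowing $\sigma$ and controls the FDR in finite samples. For independent covariates, uncensored data and $s\log p\,\log^3n=o(N)$, we obtain the exact boundary $\sqrt{2\log(p/s)/N}$.

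*Running title*: PairKnockoff

## 1 Introduction

The Cox model (Cox, 1972) leaves the baseline hazard unspecified. For fixed coefficients this costs little information (Efron, 1977; Oakes, 1977), and the power to detect a small effect is governed by the number of events (Schoenfeld, 1983). High-dimensional theory also limits the total signal, through bounded hazard ratios or compatibility conditions (Huang et al., 2013; Yu et al., 2021), or through a convergent variance of the linear predictor (Zhang et al., 2022). Van Cutsem and Sardy (2025) note that strong signals disturb the calibration of their Cox selector, and give a heuristic explanation.

Knockoffs (Barber and Candès, 2015; Candès et al., 2018) select features with finite-sample FDR control. Their power in linear models is studied by Fan et al. (2020), Ke et al. (2020) and Weinstein et al. (2023). Arias-Castro and Chen (2017) give the sharp boundary for FDR control in the sequence model. Li, Yu and Zhao (2023) introduced CoxKnockoff. They showed that its power tends to one when the nonzero coefficients are much larger than $\{\log(np)/n\}^{1/2}$ and $s=o\{n^{1/2}/\log^{1/2}(np)\}$. A recent alternative based on dummy variables is due to Mehler et al. (2026).

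Li, Yu and Zhao read their bound as saying that stronger signals give faster convergence of the power, and in their simulations the linear predictor has standard deviation up to $25.5$. However, their compatibility condition can hold only if $\|\beta_0\|_1=O(\sqrt s)$; see Remark 1 in the Supporting Information. Their theorem therefore leaves open whether large coefficients make the others harder to find. In a sparse linear model they do not. We know of no answer for the Cox model.

In this paper we find the detection boundary at every signal strength. It has three regimes:

| Standard deviation $\sigma$ of the linear predictor | Order of the smallest detectable coefficient |
|---|---|
| $1\le\sigma\lesssim n$ | $\sqrt{\log p/n}$ |
| $n\lesssim\sigma\lesssim n^2/(s\log p)$ | $\sqrt{\sigma\log p}\,/\,n$ |
| $\sigma\gtrsim n^2/(s\log p)$ | $\sigma\sqrt s\,\log p\,/\,n^2$ |

The lower bound covers all procedures, including those that use the survival times themselves and not just their ranks. The upper bound is attained by a new method, PairKnockoff, for sparsity nearly linear in $n$.

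Several ingredients have earlier sources. Our estimator combines average derivatives (Powell et al., 1989), their iterative localization (Hristache et al., 2001; see also Balcan et al., 2007), and linear estimation from one-bit data (Plan and Vershynin, 2013). The formula for $N$ reflects a classical property of the Poisson–Dirichlet law (Kingman, 1975). The reduction to ranks adapts the Ramsey argument of Moran et al. (1985).

Section 2 describes the model and the method, and Section 3 states the results. Section 4 evaluates $N$ numerically, and Section 5 concludes. Proofs are in the Supporting Information.

## 2 Controlled feature selection under strong signals

### 2.1 Model Setting

Given covariates $x\in\mathbb R^p$, the survival time $T$ has hazard $h_0(t)\exp(\beta_0^\top x)$. The cumulative baseline hazard $\Lambda_0(t)=\int_0^th_0$ is an unknown increasing bijection of $[0,\infty)$. With censoring time $U\in[0,\infty]$, we observe $n$ independent copies of $(x,Y,\delta)$, where $Y=T\wedge U$ and $\delta=I(T\le U)$. Put
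$$\mathcal S_0=\{j:\beta_{0j}\ne0\},\qquad s=|\mathcal S_0|,\qquad \sigma^2=\operatorname{var}(\beta_0^\top x).$$
For a selected set $\widehat{\mathcal S}$,
$$\mathrm{FDR}=\mathbb E\frac{|\widehat{\mathcal S}\setminus\mathcal S_0|}{|\widehat{\mathcal S}|\vee1},\qquad \mathrm{power}=\mathbb E\frac{|\widehat{\mathcal S}\cap\mathcal S_0|}{s}.$$

For a vector $a\in\mathbb R^n$ of linear predictors, the risk-set weights and the negative log partial likelihood are
$$w_{ij}(a)=\frac{I(Y_j\ge Y_i)e^{a_j}}{\sum_kI(Y_k\ge Y_i)e^{a_k}},\qquad L(a)=-\sum_i\delta_i\log w_{ii}(a).$$
With $w_i=(w_{ij})_{j\le n}$ and standard basis vectors $e_i$, the residual vector and the Hessian are
$$r(a)=-\nabla L=\sum_i\delta_i(e_i-w_i),\qquad H(a)=\nabla^2L=\sum_i\delta_i\{\operatorname{diag}(w_i)-w_iw_i^\top\}.$$
An omitted argument means $a=\eta$, where $\eta_i=\beta_0^\top x_i$.

### 2.2 Model-X Knockoffs

A knockoff copy $\tilde x$ is drawn from $x$ without reference to the outcome, so that the law of $z=(x^\top,\tilde x^\top)^\top$ is unchanged by swapping any $x_j$ with $\tilde x_j$. Let $\Sigma=\operatorname{cov}(z)$, assumed invertible. Write $\|b\|_\Sigma^2=b^\top\Sigma b$ and $b_0=(\beta_0^\top,0^\top)^\top$. For independent standard normal covariates, we take $\tilde x$ to be an independent copy, so that $\Sigma=I$.

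Given statistics $W_1,\dots,W_p$ and a level $q\in(0,1)$, the knockoff+ filter selects $\{j:W_j\ge\tau_+\}$. Here $\tau_+$ is the smallest nonzero $\tau\in\{|W_j|\}$ with
$$1+|\{j:W_j\le-\tau\}|\le q\,|\{j:W_j\ge\tau\}|,\tag{1}$$
and $\tau_+=\infty$ if there is none. If (1) holds at any $\tau>0$, every $j$ with $W_j\ge\tau$ is selected.

### 2.3 Our Methodology: PairKnockoff

Under a strong signal, the order of two failures is informative only if the two subjects have nearly the same risk. PairKnockoff finds such pairs with increasing accuracy. Its tuning parameters are a sparsity level $s$ and a fixed fraction $\alpha\in(0,1]$.

**Step 1. Construct knockoffs and batches.** Draw $\tilde x_1,\dots,\tilde x_n$. Put $d=s\log p$, $n_1=\lfloor\alpha n\rfloor$, $J=\lceil2\log_2n\rceil$ and
$$m_k=\Big\lfloor\frac{n_1}8\Big\{\frac1J+\frac1{(J-k+1)^2}\Big\}\Big\rfloor,\qquad k=0,\dots,J.$$
From the first $n_1$ subjects form disjoint batches: two of size $m_k$ for each $k$, and a last one of size $\lfloor n_1/4\rfloor$.

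**Step 2. Calculate statistics.** Record the outcome of a pair as
$$y_{ij}=\delta_iI(Y_i<Y_j)-\delta_jI(Y_j<Y_i).$$
Let $\mathcal T(V)$ keep the $s$ entries of $V$ of largest modulus, breaking ties at random, and rescale the result to unit $\Sigma$-norm.

(a) On a batch of size $m_0$, compute $\hat u_0=\mathcal T\{\sum_{i<j}y_{ij}\Sigma^{-1}(z_i-z_j)\}$.

(b) For $k=1,\dots,J$, put $a_i=\hat u_{k-1}^\top z_i$. On one batch of size $m=m_k$, count the discordant pairs and set a bandwidth:
$$D=|\{i<j:y_{ij}(a_i-a_j)<0\}|,\qquad \omega=(D+d)/m^2.$$
On the other batch, with $K_{ij}=\exp\{-(a_i-a_j)^2/(2\omega^2)\}$, compute
$$V=\sum_{i<j}y_{ij}K_{ij}\Big\{\Sigma^{-1}(z_i-z_j)+\frac{2(a_i-a_j)}{\omega^2}\hat u_{k-1}\Big\},\qquad\hat u_k=\mathcal T(V).\tag{2}$$
The *basic* method uses $\hat b=\hat u_J$.

(c) The *corrected* method takes $\alpha<1$ and continues. On the last batch, with $a_i=\hat u_J^\top z_i$, let $\hat\sigma$ be the positive root of
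$$\Psi(v)=\sum_{i<j}\Big[\frac{|y_{ij}|}{1+e^{v|a_i-a_j|}}-I\{y_{ij}(a_i-a_j)<0\}\Big].$$
Put $\bar b=\hat\sigma\hat u_J$. On the remaining $n-n_1$ subjects, with design matrix $Z$, compute
$$\hat b=\bar b+\frac{\Sigma^{-1}Z^\top r(Z\bar b)}{\operatorname{tr}H(Z\bar b)}.\tag{3}$$

In both versions, $W_j=|\hat b_j|-|\hat b_{j+p}|$. If any quantity above is undefined, set $W=0$.

**Step 3. Select covariates.** Apply the knockoff+ filter to $W$.

Each stage costs $O(n^2+np)$ operations and one multiplication by $\Sigma^{-1}$.

## 3 Theoretical Properties

All parameters may depend on $n$. We fix $\nu\in(0,1)$ and write $c,C$ for positive constants that depend only on $\nu$ and $\alpha$.

### 3.1 FDR Control

**Condition 1.** The censoring time $U$ is independent of $(z,T)$.

**Theorem 1.** *Under Condition 1, both versions of PairKnockoff have $\mathrm{FDR}\le q$ for all $n$, $p$, $\beta_0$, $h_0$ and all tuning parameters.*

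### 3.2 Effective Sample Size

**Condition 2.** The vector $z$ is $\mathcal N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[\nu,1/\nu]$. Also $\sigma\ge1$ and $P(\delta=1)\ge\nu$.

Define $f$ by $P\{\delta=1,\ \log\Lambda_0(T)\in dy\}=f(y)\,dy$. Then $\theta(y)=nf(y)$ is the expected number of events per unit of log cumulative baseline hazard. Put
$$N=\int\frac{\theta(y)^2}{1+\theta(y)}\,dy.\tag{4}$$
Let $N_*=\mathbb E\operatorname{tr}H$. This is the expected partial-likelihood information for the coefficient of an independent standard normal covariate.

**Theorem 2.** *Under Conditions 1 and 2, $N\asymp n^2/(n+\sigma)$ and $N_*/N\to1$. Without censoring,*
$$N\sim\int\frac{n^2\phi(y)^2}{\sigma+n\phi(y)}\,dy,\tag{5}$$
*where $\phi$ is the standard normal density.*

The expected number of events is $\int\theta$, so (4) discounts each event by the factor $\theta/(1+\theta)$. Informally, the risk-set weights under a strong signal follow a Poisson–Dirichlet law with parameter $\theta$, whose expected sum of squares is $1/(1+\theta)$.

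### 3.3 Power Analysis

**Condition 3.** We have $s\to\infty$, $p\ge n^\nu$, $s\le p^{1-\nu}$ and $s\log p\,\log n=o(n)$.

Condition 3 makes $\log(np)$, $\log p$ and $\log(p/s)$ comparable. We need no compatibility condition and no assumption on the number of selected covariates. The sparsity parameter of the method is set to the true $s$. Any value between $s$ and a fixed multiple of $s$ changes only the constants $C$.

For the lower bounds, let $\mathcal B(s,\sigma,\rho)$ be the set of vectors with Euclidean norm $\sigma$ and exactly $s$ nonzero entries, each of modulus at least $\rho$.

**Definition 1.** Let $x\sim\mathcal N(0,I_p)$, with no censoring. A positive sequence $\rho$ is *undetectable* if, for every sequence of possibly randomized selection procedures, there are $\beta_0\in\mathcal B(s,\sigma,\rho)$ and positive piecewise constant baseline hazards under which
$$\mathrm{power}\le\mathrm{FDR}+o(1).$$

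The procedures may know $s$, $\sigma$ and $\rho$. At an undetectable level, FDR control at $q$ limits the worst-case power to $q+o(1)$. Ignoring the data and selecting everything with probability $q$ does as well.

**Theorem 3.** *Assume Conditions 1–3, and put*
$$\rho_n=\sqrt{\frac{\log p}N}+\frac{\sqrt s\log p}N.$$

*(a) For large $n$, we have $\|\sigma\hat u_J-b_0\|_2\le C\sqrt s\,\rho_n$ with probability at least $1-C/s$. If $\min_{j\in\mathcal S_0}|\beta_{0j}|\ge\kappa_n\rho_n$ with $\kappa_n\to\infty$, then basic PairKnockoff satisfies*
$$\mathrm{power}\ge1-C\kappa_n^{-2}-C/s\to1.$$

*(b) In the setting of Definition 1, every $\rho=o(\rho_n)$ is undetectable.*

Substituting $N\asymp n^2/(n+\sigma)$ gives the table in Section 1. In the third regime, part (a) recovers the direction of $\beta_0$ from a single ranking with error $O(s\log p/n^2)$. In the first two regimes, up to a logarithmic margin, we can also identify the constant.

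**Theorem 4.** *Assume Conditions 1–3, $\Sigma=I$ and $s\log p\,\log^3n=o(N)$. Fix $\varepsilon\in(0,1)$ and put*
$$\rho_n^*=\sqrt{2\log(p/s)/N}.$$

*(a) If $\min_{j\in\mathcal S_0}|\beta_{0j}|\ge(1+\varepsilon)\rho_n^*$, then corrected PairKnockoff with $\alpha=\varepsilon/4$ has power tending to one.*

*(b) In the setting of Definition 1, $(1-\varepsilon)\rho_n^*$ is undetectable.*

Thus finite-sample FDR control by knockoffs costs nothing to first order. The loss under strong signals comes from the unknown baseline hazard. If $\Lambda_0$ were known, $\log\Lambda_0(T)$ would follow a linear model whose noise law does not depend on $\sigma$.

## 4 Numerical illustration

The following values are numerical evaluations of (5), not simulation results.

| $\sigma/n$ | 0.01 | 0.1 | 1 | 10 |
|---|---|---|---|---|
| $N/n$ | 0.95 | 0.70 | 0.21 | 0.027 |

The loss is visible well before $\sigma$ reaches $n$. Cases 1–3 of Li, Yu and Zhao (2023) have $\sigma\approx25.5$, $10.2$ and $15.0$. At their sample size $n=400$, and ignoring censoring, (5) gives $N/n\approx0.78$, $0.89$ and $0.85$.

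## 5 Conclusions

Strong effects in the Cox model make the order of failures predictable, which removes information about the other effects. We have computed the information that remains, derived the resulting limit on controlled feature selection, and attained that limit with knockoffs.

The power results assume Gaussian covariates and independent censoring. The lower bounds are proved for uncensored data, so under censoring we show only that the constant in Theorem 4 is attainable. The least favorable baseline hazards are very irregular, and smoothness assumptions on $h_0$ may lower the boundary. The exact constant in the third regime remains open.

---

# Supporting Information

## Appendix S1: Proofs of the main results and technical details

We first fix notation and prove five lemmas. The quantities $L$, $r$, $H$ and $y_{ij}$ are unchanged by increasing transformations of time. We may therefore take $\Lambda_0(t)=t$ when studying them. Then $T_i=\xi_ie^{-\eta_i}$, where the $\xi_i$ are independent standard exponential variables. Put $\bar G(t)=P(U\ge t)$ and $u=b_0/\sigma$. Lemmas 1–4 assume Conditions 1 and 2.

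Write $r=r^{\rm out}-r^{\rm in}$, where
$$r_j^{\rm out}=\delta_j\sum_{k\ne j}w_{jk},\qquad r_j^{\rm in}=\sum_{i\ne j}\delta_iw_{ij}.$$
The matrix $H$ has nonpositive off-diagonal entries and zero row sums. Hence
$$g^\top Hg=\sum_{j<k}(-H_{jk})(g_j-g_k)^2\le2\|g\|_\infty^2\operatorname{tr}H.\tag{A.1}$$
For a symmetric kernel $k$ on $m$ independent subjects, we use the standard bound
$$\operatorname{var}\Big(\sum_{i<j}k_{ij}\Big)\le m^2\,\mathbb Ek_{12}^2+m^3\,\mathbb E\big[\{\mathbb E(|k_{12}|\mid\text{subject }1)\}^2\big].\tag{A.2}$$

**Lemma 1.** *We have $\mathbb E\|r\|_2^2=\mathbb E\|r^{\rm out}\|_1=\mathbb E\|r^{\rm in}\|_1=N_*$. Each of the following is at most $CN_*$:*
$$\mathbb E\|r^{\rm out}+r^{\rm in}\|_2^2,\qquad \mathbb E\|H\|_F^2,\qquad\operatorname{var}(\operatorname{tr}H),\qquad\mathbb E(\|r\|_2^2-\operatorname{tr}H)^2.$$

**Proof.** Let $i_k$ be the subject with the $k$th observed failure, and let $w_{(k)}=w_{i_k}$. Let $\mathcal F_k$ be generated by all $(\eta_i,U_i)$, the first $k$ observed failure times, and $i_1,\dots,i_{k-1}$. Then $w_{(k)}$ is $\mathcal F_k$-measurable and
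$$P(i_k=j\mid\mathcal F_k)=w_{(k)j}.\tag{A.3}$$
So $r=\sum_k(e_{i_k}-w_{(k)})$ is a sum of martingale differences. Both $\|e_{i_k}-w_{(k)}\|_2^2$ and $r^{\rm out}_{i_k}$ have conditional mean $1-\|w_{(k)}\|_2^2$, and these means sum to $\operatorname{tr}H$. Since $\|r^{\rm in}\|_1=\|r^{\rm out}\|_1$, the equalities follow.

The first bound follows from $0\le r_j^{\rm out}\le1$ and $r^{\rm in}=r^{\rm out}-r$. For the second, use $\|H\|_F^2\le2\sum_jH_{jj}^2$ and $H_{jj}\le r_j^{\rm out}+r_j^{\rm in}$.

Deleting subject $j$ removes from $\operatorname{tr}H$ a term of size at most $2r_j^{\rm out}$, and changes every other $\|w_i\|_2^2$ by at most $2w_{ij}$. The Efron–Stein inequality gives the third bound.

For the last, put $\mu_{kj}=\sum_{l\le k}w_{(l)j}$. Telescoping the squares $\mu_{kj}^2$ gives
$$\|r\|_2^2-\operatorname{tr}H=-2\sum_k\{\mu_{ki_k}-\mathbb E(\mu_{ki_k}\mid\mathcal F_k)\}.$$
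As $\mu_{ki_k}=1-r_{i_k}$, the second moment is at most $4\mathbb E\sum_kr_{i_k}^2\le4N_*$. ∎

**Remark 1.** For any covariate law, (A.3) gives
$$\mathbb E\,\eta^\top H\eta\le\mathbb E\sum_i\delta_i\sum_jw_{ij}(\eta_j+\log T_i)^2=\mathbb E\sum_i\delta_i\log^2\xi_i\le2n.$$
Taking $\mathbf v=b_0$ in Condition 5 of Li, Yu and Zhao (2023) shows that their compatibility factor is $O_P(\sqrt s/\|\beta_0\|_1)$. That condition therefore forces $\|\beta_0\|_1=O(\sqrt s)$.

**Lemma 2.** *Suppose $N_*\to\infty$. Let $g\sim\mathcal N(0,I_n)$ be independent of $(\eta,Y,\delta)$. Let $\gamma$ and $t\ge0$ be deterministic with $\epsilon_n:=(|\gamma-1|+t)\log n\to0$, and put $a=\gamma\eta+tg$. Then $\|r(a)\|_2^2$ and $\operatorname{tr}H(a)$ are both $N_*\{1+o_P(1)\}$, and*
$$\begin{aligned}
g^\top r(a)&=-tN_*\{1+o_P(1)\}+O_P(\sqrt{N_*}),\\
\eta^\top r(a)/\sigma&=O_P\{(\sqrt{N_*}+\epsilon_nN_*)\sqrt{\log n}\},\\
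L(\eta+tg)-L(\eta)&=\tfrac12t^2N_*\{1+o_P(1)\}+O_P(t\sqrt{N_*}).
\end{aligned}$$

**Proof.** Work on the event $\|g\|_\infty\le2\sqrt{\log n}$, and let $a'=\gamma\eta+t'g$ with $0\le t'\le t$. In a risk set whose largest predictor is $\eta^*$, compare $e^{\eta_j-\eta^*}$ with $e^{\gamma(\eta_j-\eta^*)+t'g_j}$. If $\eta^*-\eta_j\le20\log n$, their ratio is $1+O(\epsilon_n)$. Otherwise both are at most $n^{-19}$. Hence, uniformly,
$$w_{ij}(a')=\{1+O(\epsilon_n)\}w_{ij}+O(n^{-18}).$$
The same relation, with remainder $O(n^{-17})$, holds for $r_j^{\rm out}$, for $r_j^{\rm in}$, and for $-H_{jk}=\sum_i\delta_iw_{ij}w_{ik}$ when $j\ne k$. Lemma 1 then gives
$$\|r(a')-r\|_2=o_P(\sqrt{N_*}),\qquad\|r(a')-r\|_1=O_P(\epsilon_nN_*)+o(1),$$
and the claims about $\|r(a)\|_2^2$ and $\operatorname{tr}H(a)$.

Also $g^\top Hg=\operatorname{tr}H+O_P(\|H\|_F)$. So (A.1) gives $g^\top H(a')g=N_*\{1+o_P(1)\}$ uniformly in $t'$. By independence, $g^\top r(\gamma\eta)=O_P(\sqrt{N_*})$. Integrating once in $t'$ proves the first expansion. Integrating twice with $\gamma=1$ proves the third.

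Finally, (A.3) and (A.1) give $\mathbb E\{(\eta^\top r)^2\mid\eta\}\le2\|\eta\|_\infty^2\,\mathbb E(\operatorname{tr}H\mid\eta)$. Since $\|\eta\|_\infty=O_P(\sigma\sqrt{\log n})$, the second expansion follows from the $\ell_1$ bound above. ∎

**Lemma 3.** *Let $\chi(v)=1-\mathbb Ee^{-v(U_1\wedge U_2)}$ and $\chi_{12}=\chi(e^{\eta_1}+e^{\eta_2})$. Then*
$$P(y_{12}=\pm1\mid z_1,z_2)=\frac{\chi_{12}}{1+e^{\mp(\eta_1-\eta_2)}},\qquad\mathbb E(\chi_{12}\mid z_1-z_2)\ge c.$$
*The function $F(\eta_1,\eta_2)=\mathbb E(y_{12}\mid z_1,z_2)$ has bounded first derivatives, and*
$$(\partial_1-\partial_2)F\ge\chi_{12}\operatorname{sech}^2\{(\eta_1-\eta_2)/2\}.$$

**Proof.** Almost surely, $y_{12}\ne0$ exactly when $T_1\wedge T_2\le U_1\wedge U_2$. The minimum of two independent exponential variables is independent of which one attains it. This proves the first formula, and hence $F=\chi_{12}\tanh\{(\eta_1-\eta_2)/2\}$. The claims about derivatives follow because $0\le v\chi'(v)\le1$ and $e^{\eta_1}-e^{\eta_2}$ has the sign of $\eta_1-\eta_2$.

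Choose $M$ with $P(\eta_1>M\sigma)=\nu/2$. As $P(\delta_1=1\mid\eta_1)$ is nondecreasing, it is at least $\nu/2$ when $\eta_1\ge M\sigma$. In that case
$$\chi_{12}\ge\mathbb E\{\bar G(T_1)^2\mid\eta_1\}\ge\nu^2/4.$$
By symmetry, this bound holds on $\{\eta_1+\eta_2\ge2M\sigma\}$. That event has probability at least $c$ and is independent of $z_1-z_2$. ∎

**Lemma 4.** *Assume Condition 3, let $m/d$ exceed a sufficiently large constant, and put*
$$\mathcal E(m)=\frac1\sigma\sqrt{\frac dm}+\frac1m\sqrt{\frac d\sigma}+\frac d{m^2}.$$
*Fix $\hat u$ with $\|\hat u\|_\Sigma=1$ and $t=\|\hat u-u\|_\Sigma\le1$. For batches of size $m$, each of the following holds with probability at least $1-C/d$.*

*(a) Step 2(a) gives $\|\hat u_0-u\|_\Sigma\le C\sqrt{d/m}$.*

*(b) One pass of Step 2(b), started at $\hat u$, gives $\|\mathcal T(V)-u\|_\Sigma\le t/2+C\mathcal E(m)$.*

*(c) If $m\asymp n$, $d=o(N)$ and $\sigma t\le C\sqrt{d/N}$, then Step 2(c) with direction $\hat u$ gives $|\hat\sigma/\sigma-1|\le C'\sqrt{d/N}$.*

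**Proof.** We begin with (b). Write $\hat u=u\cos\vartheta+u'\sin\vartheta$, where $u$ and $u'$ are $\Sigma$-orthonormal. Then $0\le\vartheta\le\pi/3$ and $\vartheta\asymp t$. Put $g_i=u'^\top z_i$ and $\Delta=u^\top(z_1-z_2)$.

*The bandwidth.* A discordant pair must satisfy
$$|\Delta|\le|\log\xi_1-\log\xi_2|/\sigma+|g_1-g_2|\tan\vartheta.$$
Given subject 1, this has probability at most $C(t+1/\sigma)(1+|\log\xi_1|+|g_1|)$.

Conversely, by Lemma 3, a pair is discordant with conditional probability at least $c$, given $z_1-z_2$, on each of the events $\{|\Delta|\le1/\sigma\}$ and $\{\Delta(a_1-a_2)<0\}$. The first has probability at least $c/\sigma$, and the second has probability $\vartheta/\pi$.

So $\mathbb ED\asymp m^2(t+1/\sigma)$, and (A.2) gives $\operatorname{var}D\le C\{\mathbb ED+(\mathbb ED)^2/m\}$. By Chebyshev's inequality, with probability at least $1-C/d$,
$$\omega\asymp t+1/\sigma+d/m^2.\tag{A.4}$$
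Condition on such an $\omega$, and note that $d/m^2\le\omega\le1$.

*The mean of $V$.* Gaussian integration by parts in $z_1$ and $z_2$ shows that each summand in (2) has mean
$$\mathbb E\{K_{12}(\nabla_{z_1}-\nabla_{z_2})F\}=\sigma\,\mathbb E\{K_{12}(\partial_1-\partial_2)F\}\,u.$$
The event $\{|\Delta|\le1/\sigma,\ |g_1-g_2|\le1\}$ depends only on $z_1-z_2$ and has probability at least $c/\sigma$. On it, $K_{12}\ge c$ by (A.4). Lemma 3 now gives
$$\mathbb EV=\mu u,\qquad\mu\ge cm^2.\tag{A.5}$$

*The fluctuation of $V$.* Choose $u''$ so that $\hat u$ and $u''$ are $\Sigma$-orthonormal and their span contains $u$. Write $z_i=a_i\Sigma\hat u+g_i'\Sigma u''+z_i^\perp$, where $g_i'=u''^\top z_i$. The vectors $z_i^\perp$ are centered Gaussian and independent of $(a,g',Y,\delta)$. Then
$$V=Q_1\hat u+Q_2u''+\sum_iR_i\Sigma^{-1}z_i^\perp,\qquad R_i=\sum_{j\ne i}y_{ij}K_{ij},$$
where
$$Q_1=(1+2\omega^{-2})\sum_{i<j}y_{ij}K_{ij}(a_i-a_j),\qquad Q_2=\sum_{i<j}y_{ij}K_{ij}(g_i'-g_j').$$
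Put $\lambda^2=m^2\omega+m^3\omega^2\ge d$. By (A.2), $\operatorname{var}Q_1\le C\lambda^2/\omega^2\le Cm^4/d$ and $\operatorname{var}Q_2\le C\lambda^2$. So, with probability at least $1-C/d$,
$$|Q_1-\mathbb EQ_1|\le\min(\mu/2,\ \lambda\sqrt d/\omega),\qquad|Q_2-\mathbb EQ_2|\le\lambda\sqrt d.$$

Next, $\|R\|_2^2\le\Xi:=\sum_i(\sum_{j\ne i}K_{ij})^2$. We have $K_{12}\le1$ and $\mathbb E(K_{12}\mid a_1)\le\omega$. By passing to a spanning tree, a product of kernels over a connected graph on $l$ subjects has mean at most $\omega^{l-1}$. Therefore
$$\mathbb E\,\Xi\le\lambda^2,\qquad\operatorname{var}\Xi\le C\sum_{l=2}^5m^l\omega^{l-1}\le C\lambda^4/d.$$
Given $R$, the last term of $V$ is Gaussian with coordinate variances at most $C\|R\|_2^2$. Its maximum norm is thus at most $C\lambda\sqrt{\log p}$ with probability at least $1-C/d$.

*Thresholding.* Put $\mu'=\mu+Q_1-\mathbb EQ_1\ge cm^2$. Since $t\le C\omega$, the preceding bounds show that $V-\mu'u$ has Euclidean norm at most $C\lambda\sqrt d$ on every set of $2s$ coordinates. Apply this to the union of the support of $u$ and the retained coordinates. The thresholded vector is a best $s$-sparse approximation to $V$ on that set, so it lies within $C\lambda\sqrt d$ of $\mu'u$. After normalization,
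$$\|\mathcal T(V)-u\|_\Sigma\le\frac{C\lambda\sqrt d}{m^2}\le C\Big(\frac{\sqrt{\omega d}}m+\omega\sqrt{\frac dm}\Big).$$
Insert (A.4), and use $C\sqrt{td}/m\le t/4+C'd/m^2$ and $C\sqrt{d/m}\le1/4$. This proves (b).

For (a), the argument for (A.5) applies with $K_{ij}\equiv1$. Decompose $z_i$ along $u$ alone. The coefficient of $u$ has variance at most $Cm^3$, and $\|R\|_2^2\le m^3$. The thresholding argument with $\lambda^2=m^3$ gives the claim.

For (c), take $v=\sigma(1\pm\varrho)$ with $\varrho=C'\sqrt{d/N}\to0$. Any fixed real number lies between $\Delta$ and $a_1-a_2$ with probability at most $\vartheta/\pi$. Indeed, for centered jointly Gaussian variables with equal variances, this probability is largest at zero. For each value of $y_{12}$, the summand of $\Psi(v)$ has total variation at most 2 as a function of $a_1-a_2$. Replacing $a_1-a_2$ by $\Delta$ therefore changes its mean by at most $Ct$.

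After this replacement, Lemma 3 shows that the mean is
$$\mathbb E\Big[\chi_{12}\Big\{\frac1{1+e^{v|\Delta|}}-\frac1{1+e^{\sigma|\Delta|}}\Big\}\Big].$$
It has the sign of $\sigma-v$. Restricting to $1\le\sigma|\Delta|\le2$ shows that its modulus is at least $c\varrho/\sigma$. For large $C'$, it follows that $\mathbb E\Psi(v)$ has the same sign and modulus at least $m^2\sqrt{d/N}/\sigma$.

By (A.2) and the order of $N$ in Theorem 2, whose proof does not use this lemma,
$$\operatorname{var}\Psi(v)\le C(m^2/\sigma+m^3/\sigma^2)\le Cm^4/(\sigma^2N).$$
Chebyshev's inequality and the monotonicity of $\Psi$ prove (c). ∎

The last lemma shows that, in the worst case over baseline hazards, the survival times carry no information beyond their ranks.

**Lemma 5.** *Suppose there is no censoring. Fix $n$, a selection procedure $\widehat{\mathcal S}$, a finite set of coefficient vectors, and $\epsilon>0$. There are a positive piecewise constant $h_0$ and a randomized procedure that uses only the design $X$ and the ranks, with the following property. Under $h_0$ and each of the given vectors, the laws of the two selected sets are within $\epsilon$ in total variation.*

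**Proof.** Include any randomization of $\widehat{\mathcal S}$ in $X$. Let $T^0$ be the vector of survival times under unit baseline hazard. For a mesh $h>0$, write $T_i^0=h(k_i+V_i)$ with integers $k_i\ge0$ and $V_i\in[0,1)$.

As $h\to0$, the conditional density of $T^0$ given $X$ is approximated in $L^1$ by its cell averages. Take $h$ small and then $M\ge n$ large. Up to a total variation error $\epsilon$ under each coefficient vector, we may then assume that:

- the $k_i$ are distinct elements of $\{0,\dots,M-1\}$;
- the $V_i$ are independent uniform variables, independent of $(X,k)$.

Let $\operatorname{rk}(i)$ be the rank of $k_i$. For a set $B=\{b_1<\dots<b_n\}$ of positive integers, let $\widehat{\mathcal S}_B$ be the output of $\widehat{\mathcal S}$ on the design $X$ and the times $b_{\operatorname{rk}(i)}+V_i$. This is a randomized rank procedure. Color $B$ by the finite array
$$P_\beta\big(\{k_1,\dots,k_n\}=I,\ \widehat{\mathcal S}_B=S\big),$$
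indexed by $\beta$, $I$ and $S$, with entries rounded down to multiples of $\epsilon2^{-M-p}$. There are finitely many colors. By Ramsey's theorem, there are positive integers $l_0<\dots<l_{M-1}$ all of whose $n$-subsets have the same color. Let $B_0$ be one such subset.

Choose a piecewise linear increasing bijection $\Gamma$ of $[0,\infty)$ such that
$$\Gamma\{h(k+v)\}=l_k+v\qquad\text{for }0\le k<M,\quad \epsilon/n\le v\le1.$$
Set $\Lambda_0=\Gamma^{-1}$, so that the observed times are $\Gamma(T_i^0)$. Outside an event of probability at most $\epsilon$, the procedure returns $\widehat{\mathcal S}_B$ with $B=\{l_{k_1},\dots,l_{k_n}\}$. Summing over $I$ and $S$ and using the common color shows that its law is within $C\epsilon$ of that of $\widehat{\mathcal S}_{B_0}$. Rescaling $\epsilon$ completes the proof. ∎

**Proof of Theorem 1.** We use the following result of Candès et al. (2018). Suppose that the response is independent of $x_j$ given the other covariates, for every $j\notin\mathcal S_0$. Suppose also that swapping any column with its knockoff changes the sign of the corresponding $W_j$ and leaves the others fixed. Then the knockoff+ filter has $\mathrm{FDR}\le q$.

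Condition 1 gives the first property for the response $(Y,\delta)$. For the second, break ties with independent uniform labels attached to the $2p$ columns, which preserves their exchangeability. Since $\Sigma$ is invariant under swaps, a swap permutes each $\hat u_k$ and $\hat b$ accordingly. It leaves $a$, $\omega$, $\hat\sigma$ and $Z\bar b$ unchanged. ∎

**Proof of Theorem 2.** Let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. On $\{\delta_1=1\}$, the pair $(\xi_1,\log T_1)$ has sub-density
$$\bar G(e^y)\,e^{-v}\phi_\sigma(\log v-y)\tag{A.6}$$
at $(v,y)$. Thus $f\le1/\sigma$ and $N\le n\min(1,n/\sigma)$.

For the reverse bound, choose $M$ with $P(|\log T_1|>M\sigma)\le\nu/4$ for all $\sigma\ge1$. The set where $f\ge\nu/(8M\sigma)$ then has $f$-mass at least $\nu/2$. Hence $N\asymp n\min(1,n/\sigma)\asymp n^2/(n+\sigma)$.

By Lemma 1,
$$N_*=n\,\mathbb E\Big(\delta_1\frac S{\xi_1+S}\Big),\qquad S=\sum_{j\ge2}I(Y_j\ge T_1)T_1e^{\eta_j}.$$
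Given subject 1, with $\log T_1=y$, the Laplace transform of $S$ at $t$ is $\{1-\psi_y(t)\}^{n-1}$, where
$$\psi_y(t)=\bar G(e^y)\int_0^\infty(1-e^{-tv})e^{-v}\phi_\sigma(\log v-y)\frac{dv}v.$$
Consequently,
$$\mathbb E\Big(\frac S{\xi_1+S}\,\Big|\,\text{subject }1\Big)=\int_0^\infty\xi_1e^{-t\xi_1}\big[1-\{1-\psi_y(t)\}^{n-1}\big]dt.\tag{A.7}$$
Frullani's identity $\int_0^\infty(1-e^{-tv})e^{-v}\,dv/v=\log(1+t)$ gives $\psi_y(t)\le\log(1+t)/\sigma$. By Jensen's inequality, (A.7) is at most $\min\{1,(n/\sigma)\log(1+1/\xi_1)\}$. By the Cauchy–Schwarz inequality, the region $|y|>M\sigma$ contributes at most $\epsilon_MN$ to both $N_*$ and $N$, where $\epsilon_M\to0$ as $M\to\infty$.

It remains to treat $|y|\le M\sigma$ with $M$ fixed. Passing to subsequences, we consider two cases.

*Case 1: $\sigma\to\infty$.* The ratio $\phi_\sigma(\log v-y)/\phi_\sigma(y)$ is at most $e^{M^2/2}$ and tends to one for each $v$, uniformly in $y$. For each $t>0$, uniformly over those $y$ with $f(y)>0$, we obtain
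$$\psi_y(t)\sim f(y)\log(1+t),\qquad\mathbb E(\xi_1e^{-t\xi_1}\mid y,\delta_1=1)\to(1+t)^{-2}.$$
Each left side is at most $C_M$ times the corresponding right side.

The square bracket in (A.7) is therefore asymptotic to $1-(1+t)^{-\theta}$, where $\theta=\theta(y)$. It is also at most $C_M\min(1,\theta)\{1+\log(1+t)\}$. By dominated convergence, the mean of (A.7) given $y$ and $\delta_1=1$ equals
$$\int_0^\infty\frac{1-(1+t)^{-\theta}}{(1+t)^2}\,dt+o\{\min(1,\theta)\}=\frac\theta{1+\theta}\{1+o(1)\}.$$
Integrating against $nf(y)\,dy$ gives $N_*\sim N$.

*Case 2: $\sigma$ is bounded.* The set where $\bar G(e^y)<n^{-1/2}$ has $f$-mass at most $n^{-1/2}$. Off this set, both $\theta(y)$ and $n\psi_y(t)$ tend to infinity uniformly in $y$. So both $N_*$ and $N$ are asymptotic to $nP(\delta=1)$.

For (5), both sides are asymptotic to $n$ when $\sigma$ is bounded. When $\sigma\to\infty$, use that $\sigma f(\sigma\,\cdot)\to\phi$ in $L^1$ and that $\theta^2/(1+\theta)$ has derivative at most $\min(1,2\theta)$. ∎

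**Proof of Theorem 3(a).** Condition 3 gives $\min_km_k/d\to\infty$. Each stage uses new subjects, so Lemma 4 applies conditionally on the earlier stages. With probability at least $1-CJ/d\ge1-C/s$, the errors $t_k=\|\hat u_k-u\|_\Sigma$ stay below one and satisfy
$$t_k\le t_{k-1}/2+C\mathcal E(m_k).$$
Since $\mathcal E(m_k)\le C(J-k+1)^4\mathcal E(n)$,
$$t_J\le2^{-J}+C\mathcal E(n)\sum_{l\ge0}2^{-l}(l+1)^4\le C\mathcal E(n).$$
By Theorem 2,
$$\sigma\mathcal E(n)\asymp\sqrt{d/N}+d/N=\sqrt s\,\rho_n.\tag{A.8}$$
This proves the error bound.

Put $\rho=\kappa_n\rho_n$. At most $Cs/\kappa_n^2$ coordinates of $\sigma\hat u_J-b_0$ exceed $\rho/4$ in modulus. Hence all but $Cs/\kappa_n^2$ members of $\mathcal S_0$ have $W_j\ge\rho/(2\sigma)$, and at most $Cs/\kappa_n^2$ indices have $W_j\le-\rho/(2\sigma)$. For large $n$, (1) holds at $\tau=\rho/(2\sigma)$, and the power bound follows. ∎

**Proof of Theorem 3(b).** Put $t=\rho\sqrt{s-1}$. By (A.8), $t=o(\sigma)$. Let $\mathcal A$ be a uniformly random $(s-1)$-subset of $\{2,\dots,p\}$, and set
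$$\beta_{\mathcal A}=(\sigma^2-t^2)^{1/2}e_1+\rho\sum_{j\in\mathcal A}e_j\in\mathcal B(s,\sigma,\rho).$$
By Lemma 5, it suffices to bound the average of $\mathrm{power}-\mathrm{FDR}$ over $\mathcal A$ for rank procedures. Let $P_\beta$ denote the law of the design and the ranks. Given $X$, the ranks have likelihood $e^{-L(X\beta)}$ (Kalbfleisch and Prentice, 1973).

Fix $M>1$. Let $\mathcal S'=\widehat{\mathcal S}$ if $|\widehat{\mathcal S}|\le Ms$, and $\mathcal S'=\emptyset$ otherwise. A selection of more than $Ms$ covariates has false discovery proportion at least $1-1/M$. So the average of $\mathrm{power}-\mathrm{FDR}$ is at most $1/M+(1+\mathbb E|\mathcal S'\cap\mathcal A|)/s$. It is enough to prove, for each $M$, that
$$\mathbb E|\mathcal S'\cap\mathcal A|=o(s).\tag{A.9}$$

Let $\beta^\circ=\sigma^2(\sigma^2-t^2)^{-1/2}e_1$, which does not depend on $\mathcal A$. The difference $\beta^\circ-\beta_{\mathcal A}$ is orthogonal to $\beta_{\mathcal A}$ and has norm $t'=\sigma t/(\sigma^2-t^2)^{1/2}\le2t$. Under $P_{\beta_{\mathcal A}}$, we can therefore write $X\beta^\circ=\eta+t'g$, with $g$ standard normal and independent of $(\eta,\xi)$.

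*Case 1: $t\le1$.* Take $\mathbb Q=P_{\beta^\circ}$. From $\log v\le v-1$, Lemma 1 and Theorem 2,
$$\mathrm{KL}(P_{\beta_{\mathcal A}}\|\mathbb Q)=\mathbb E\sum_i\log\sum_jw_{ij}e^{t'(g_j-g_i)}\le(e^{t'^2}-1)N_*\le CNt^2.$$

*Case 2: $t>1$.* Since $t=o(\sqrt s\rho_n)$, this case forces $N=o(d)$. Hence $\sigma/n\to\infty$ and $N\asymp n^2/\sigma$. Take $\mathbb Q=P_{\beta^\circ/t}$ and $a=(\eta+t'g)/t$. As $L\ge0$,
$$\mathrm{KL}(P_{\beta_{\mathcal A}}\|\mathbb Q)\le\mathbb EL(a)\le n^2\,\mathbb E\{I(T_2\ge T_1)\log(1+e^{a_2-a_1})\}.$$
The event $T_2\ge T_1$ is the event that $a_2-a_1\le\zeta$, where $\zeta=\{\log(\xi_2/\xi_1)+t'(g_2-g_1)\}/t$. We have $\mathbb E\zeta^2\le C$. Given $(\xi,g)$, the density of $a_2-a_1$ is at most $t/\sigma$. The divergence is therefore at most
$$\frac{n^2t}\sigma\,\mathbb E\int_{-\infty}^{\zeta}\log(1+e^v)\,dv\le CNt.$$

In both cases the divergence is at most $CN\min(t^2,t)$. This is $o(d)$, because $t=o(\sqrt{d/N}+d/N)$.

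Now suppose that the data are drawn from $\mathbb Q$, independently of $\mathcal A$. Comparison with sampling with replacement (Hoeffding, 1963) bounds the mean of $(p/s)^{|\mathcal S'\cap\mathcal A|}$ by $(1+2M)^s$. The Donsker–Varadhan inequality then gives, under the original joint law,
$$\log(p/s)\,\mathbb E|\mathcal S'\cap\mathcal A|\le o(d)+s\log(1+2M).$$
Since $\log(p/s)\ge\nu\log p\to\infty$, (A.9) follows. ∎

**Proof of Theorem 4(a).** By Theorem 3(a) and Lemma 4(c), with probability tending to one,
$$\bar b=\gamma b_0+tu',\qquad|\gamma-1|+t\le C\sqrt{d/N},$$
where $t\ge0$ and $u'$ is a unit vector orthogonal to $u$. Condition on the first $n_1$ subjects. Let $N'$ be (4) for the remaining sample size, so that $(1-\alpha)^2N\le N'\le N$.

On the remaining sample, write $Z=(\eta/\sigma)u^\top+gu'^\top+Z^\perp$ and $a=Z\bar b=\gamma\eta+tg$. The matrix $Z^\perp$ is independent of $(\eta,g,Y,\delta)$. So, for some $G\sim\mathcal N(0,I_{2p})$,
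$$Z^\top r(a)=\frac{\eta^\top r(a)}\sigma u+\{g^\top r(a)\}u'+\|r(a)\|_2(I-uu^\top-u'u'^\top)G.$$
Lemma 2 applies with $\epsilon_n\sqrt{\log n}\to0$. In (3), the term along $u'$ cancels the error $tu'$ to first order. We obtain
$$\hat b=\gamma_1b_0+\gamma_2G/\sqrt{N'}+\zeta,$$
where the scalars $\gamma_1,\gamma_2$ tend to one in probability and
$$\|\zeta\|_2=o_P(t)+O_P(N^{-1/2})=o_P(\sqrt{d/N}).$$

Put $\ell=\{2\log(p/s)/N'\}^{1/2}$. Every nonzero coefficient has modulus at least $(1+\varepsilon)(1-\alpha)\ell\ge(1+\varepsilon/2)\ell$. Each of the following sets has $o_P(s)$ elements:
$$\{j\le2p:|G_j|>\ell\sqrt{N'}\},\qquad\{j\le2p:|\zeta_j|>\varepsilon\ell/20\},$$
$$\{j\in\mathcal S_0:|G_j|+|G_{j+p}|>\varepsilon\ell\sqrt{N'}/20\}.$$
Indeed, the first has expected size at most $Cs/\sqrt{\log(p/s)}$. The second is controlled by $\|\zeta\|_2$, and the third by $\ell\sqrt{N'}\to\infty$.

At $\tau=(1+\varepsilon/4)\ell$, only $o_P(s)$ indices therefore have $W_j\le-\tau$, and all but $o_P(s)$ members of $\mathcal S_0$ have $W_j\ge\tau$. So (1) holds with probability tending to one, and the power tends to one. ∎

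**Proof of Theorem 4(b).** Take $\rho=(1-\varepsilon)\rho_n^*$, and use the prior and the reduction from the proof of Theorem 3(b). We must prove (A.9).

For $j\in\mathcal A$, put
$$\beta'=\frac{\sigma^2}{\sigma^2-\rho^2}(\beta_{\mathcal A}-\rho e_j),$$
which depends only on $\mathcal A\setminus\{j\}$. The difference $\beta'-\beta_{\mathcal A}$ is orthogonal to $\beta_{\mathcal A}$ and has norm $\rho\{1+o(1)\}$. Since $\rho\log n\to0$, Lemma 2 and Theorem 2 show that, under $P_{\beta_{\mathcal A}}$,
$$\log\frac{dP_{\beta_{\mathcal A}}}{dP_{\beta'}}=L(X\beta')-L(\eta)=\{(1-\varepsilon)^2+o_P(1)\}\log(p/s).$$
By symmetry this holds uniformly in $(\mathcal A,j)$. Hence
$$P_{\beta_{\mathcal A}}(j\in\mathcal S')\le o(1)+(p/s)^{1-\varepsilon}P_{\beta'}(j\in\mathcal S').$$

Choose $j$ uniformly from $\mathcal A$. Given $\mathcal A\setminus\{j\}$, it is uniform on $p-s+1$ indices. The last probability therefore averages to at most $Ms/(p-s+1)$. It follows that
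$$\mathbb E|\mathcal S'\cap\mathcal A|/s\le o(1)+2M(s/p)^\varepsilon\to0,$$
which is (A.9). ∎

## References

Arias-Castro, E. & Chen, S. (2017). Distribution-free multiple testing. *Electronic Journal of Statistics*, 11, 1983–2001.

Balcan, M.-F., Broder, A. & Zhang, T. (2007). Margin based active learning. *Proceedings of COLT 2007*, 35–50.

Barber, R. F. & Candès, E. J. (2015). Controlling the false discovery rate via knockoffs. *The Annals of Statistics*, 43, 2055–2085.

Candès, E., Fan, Y., Janson, L. & Lv, J. (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society, Series B*, 80, 551–577.

Cox, D. R. (1972). Regression models and life-tables. *Journal of the Royal Statistical Society, Series B*, 34, 187–202.

Efron, B. (1977). The efficiency of Cox's likelihood function for censored data. *Journal of the American Statistical Association*, 72, 557–565.

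Fan, Y., Demirkaya, E., Li, G. & Lv, J. (2020). RANK: Large-scale inference with graphical nonlinear knockoffs. *Journal of the American Statistical Association*, 115, 362–379.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

Hristache, M., Juditsky, A. & Spokoiny, V. (2001). Direct estimation of the index coefficient in a single-index model. *The Annals of Statistics*, 29, 595–623.

Huang, J., Sun, T., Ying, Z., Yu, Y. & Zhang, C.-H. (2013). Oracle inequalities for the lasso in the Cox model. *The Annals of Statistics*, 41, 1142–1165.

Kalbfleisch, J. D. & Prentice, R. L. (1973). Marginal likelihoods based on Cox's regression and life model. *Biometrika*, 60, 267–278.

Ke, Z. T., Liu, J. S. & Ma, Y. (2020). Power of knockoff: The impact of ranking algorithm, augmented design, and symmetric statistic. arXiv:2010.08132.

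Kingman, J. F. C. (1975). Random discrete distributions. *Journal of the Royal Statistical Society, Series B*, 37, 1–22.

Li, D., Yu, J. & Zhao, H. (2023). CoxKnockoff: Controlled feature selection for the Cox model using knockoffs. *Stat*, 12, e607.

Mehler, H., Koka, T. & Muma, M. (2026). FDR-controlled variable selection for generalized linear models and Cox regression with virtual dummies. arXiv:2609.29335.

Moran, S., Snir, M. & Manber, U. (1985). Applications of Ramsey's theorem to decision tree complexity. *Journal of the ACM*, 32, 938–949.

Oakes, D. (1977). The asymptotic information in censored survival data. *Biometrika*, 64, 441–448.

Plan, Y. & Vershynin, R. (2013). Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach. *IEEE Transactions on Information Theory*, 59, 482–494.

Powell, J. L., Stock, J. H. & Stoker, T. M. (1989). Semiparametric estimation of index coefficients. *Econometrica*, 57, 1403–1430.

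Schoenfeld, D. A. (1983). Sample-size formula for the proportional-hazards regression model. *Biometrics*, 39, 499–503.

van Cutsem, M. & Sardy, S. (2025). Survival of the fittest Cox model: Pivotal variable selection for time-to-event data. arXiv:2510.19374.

Weinstein, A., Su, W. J., Bogdan, M., Barber, R. F. & Candès, E. J. (2023). A power analysis for model-X knockoffs with $\ell_p$-regularized statistics. *The Annals of Statistics*, 51, 1005–1029.

Yu, Y., Bradic, J. & Samworth, R. J. (2021). Confidence intervals for high-dimensional Cox models. *Statistica Sinica*, 31, 243–267.

Zhang, X., Zhou, H. & Ye, H. (2022). A modern theory for high-dimensional Cox regression models. arXiv:2204.01161.
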